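# A Linear Lower Bound on the Number of Measurements for Greedy Analysis Least Squares on Piecewise Constant Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leibovitz and Giryes proposed least residual greedy algorithms for the synthesis and analysis models, and proved restricted isometry guarantees for the synthesis ones. We show that no such guarantee holds for their analysis algorithms, GALS and GALSR, with the two-dimensional circular difference operator. Suppose that the algorithms receive the true cosparsity and at most $10^{-6}n$ noiseless measurements of an $n$-pixel image. For every measurement matrix, GALS fails on some image with at most 44 jumps, where ties count against it. For almost every matrix, GALSR fails on some image with at most 20000 jumps. For every Fourier sampling pattern below a small absolute sampling rate, both fail on a binary image with at most 52 jumps. For Gaussian measurements of the gradient and suitable fixed numbers of jumps, a linear bound persists when that number is overestimated by up to 9%.

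## I. Introduction

We study the recovery of a vector $x\in\mathbb R^n$ from noiseless measurements
$$y=Mx,\qquad M\in\mathbb R^{m\times n}.$$
Our question is how small $m$ can be when the decoder is a greedy algorithm that always makes the move leaving the least residual.

### A. The sparse synthesis model

When $x$ has $k$ nonzero entries, the least residual rule is orthogonal least squares (OLS). To guarantee success in $k$ steps, it needs a restricted isometry (RIP) constant of order $1/\sqrt k$ [2], [3]. Leibovitz and Giryes [1] added replacement steps and obtained exact recovery under $\delta_{2k}\le 0.445$. Their synthesis algorithms therefore need only $O(k\log(n/k))$ random measurements.

### B. The analysis cosparse model

In the analysis model [4], the sparse vector is $\Omega x$. Throughout this paper, $x$ is an image on the $N\times N$ torus, $n=N^2$, and $\Omega$ is the circular difference operator. It has one row for each *edge*, that is, each pair of adjacent pixels. This is the operator for which [1] develops a fast implementation. We call $J(x)=\operatorname{supp}\Omega x$ the set of *jumps* of $x$.

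Let $T$ be the set of edges removed from the cosupport. Its residual is
$$f_x(T)=\min\{\|\Omega_{T^c}x'\|^2:\ Mx'=Mx\}.\tag{1}$$

**Definition 1.1 (The analysis algorithms of [1]).** Fix a *budget* $K$, the number of rows of $\Omega$ minus the requested cosparsity.

- GALS starts from $T=\emptyset$ and, $K$ times, adds an edge $e$ that minimizes $f_x(T+e)$.
- GALSR starts from the output of GALS. In each round it deletes an edge $s\in T$ that minimizes $f_x(T-s)$ and then makes one GALS addition. It exits when a round brings no decrease.

Both return a minimizer of (1) for the final set.

**Definition 1.2 (Recovery).** An algorithm *recovers* $x$ if, however ties are resolved, $x$ is the unique minimizer of (1) for the final set. Unless stated otherwise, $K=|J(x)|$.

Counting ties against the algorithm is the usual convention [9]. The experiments in [1] favor GALSR over the greedy analysis pursuit (GAP) of [4], but no guarantee is proved there for GALS or GALSR.

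Other decoders do have guarantees. Total variation minimization recovers all images with $k$ jumps from $k\operatorname{polylog}(n)$ suitable measurements [6], [7]. Thresholding-type methods have been analyzed under the $\Omega$-RIP, given a near-optimal projection [5].

The closest lower bounds that we know are of a different kind. Cai and Xu [7] showed that one-dimensional total variation minimization needs order $\sqrt{nk}$ Gaussian measurements. Giryes, Plan and Vershynin [8] showed that stable recovery may need far more measurements than the dimension of the signal's subspace. Neither gives an obstruction for two-dimensional images with a bounded number of jumps.

### C. Paper contribution

We show that GALS and GALSR need a number of measurements proportional to $n$ even on that class.

1. If $m\le10^{-6}n$, then GALS fails for **every** $M$ on an image with at most 44 jumps, and GALSR fails for **almost every** $M$ on an image with at most 20000 jumps (Theorem 3.1). Hence no $\Omega$-RIP constant, however small, guarantees recovery by either algorithm (Corollary 3.1).
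2. Fourier matrices could lie in the exceptional null set, so we treat them separately. For **every** sampling pattern with $m\le c_0n$, where $c_0$ is an absolute constant, both algorithms fail on a binary image with at most 52 jumps (Theorem 4.1).
3. A slightly larger budget does not remove the obstruction. For Gaussian measurements of the gradient, both algorithms need $m>c_tn$ for images with $10t+3$ jumps, for every budget up to $11t-1$ (Theorem 4.2).

The order $n$ is optimal, since an invertible $M$ determines $x$. The constants are small and not optimized, so there is no conflict with the experiments in [1]. We make no claim about GAP or about residual-based stopping with an unlimited budget.

The cause of failure is the least residual rule itself. When $m/n$ is small, an edge that completes the boundary of a region can be worth far more than an edge that only extends a boundary. The algorithms then spend their budget on closing the wrong regions.

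Some of our images have two widely separated amplitude scales. We borrow this way of steering OLS into a chosen state from Soussen, Gribonval, Idier and Herzet [9].

### D. Organization

Section II rewrites the residual as a synthesis residual and collects preliminary lemmas. Section III treats general matrices. Section IV treats Fourier sampling and larger budgets, and Section V concludes. The preliminary lemmas are proved in the Appendix.

### E. Notation

Edges are oriented rightwards or upwards, and $\delta_e$ is the coordinate vector of an edge $e$. A set of pixels $A$ has indicator $\chi_A$ and boundary $\partial A=J(\chi_A)$. We write $f_A$ for $f_{\chi_A}$. A *circulation* is a vector in $\ker\Omega^T$, such as the signed indicator of a cycle of pixels.

A *run* is the sequence of sets that an algorithm visits. We let GALSR run forever, because its exit test only truncates this sequence. A run of GALS is an initial part of a run of GALSR.

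## II. Least-residual techniques with the difference operator

### A. Preliminaries

Let $G$ and $\Pi$ be the orthogonal projections onto $(\Omega\ker M)^\perp$ and $\ker\Omega^T$, respectively. Define
$$E=G-\Pi,\qquad a_e=G\delta_e,\qquad v_x=G\Omega x=E\Omega x,$$
and abbreviate $v_A=v_{\chi_A}$ and $v_p=v_{\{p\}}$. Let $R_T$ be the projection onto the orthogonal complement of the *atoms* $\{a_e:e\in T\}$. The first lemma recasts the null-space formulas of [1].

**Lemma 2.1 (Synthesis form).** Let $r=R_Tv_x$.

(a) $f_x(T)=\|r\|^2$, and $f_x(T)-f_x(T+e)=r(e)^2/\|R_Ta_e\|^2$ whenever $R_Ta_e\neq0$.

(b) $r$ vanishes on $T$, and $\langle r,\Omega\xi\rangle=\langle r,v_\xi\rangle$ for every image $\xi$.

(c) Every circulation $\gamma$ satisfies $\langle\gamma,a_e\rangle=\gamma(e)$ and $\langle\gamma,v_x\rangle=0$.

(d) $E$ is an orthogonal projection of rank at most $m$, and $\sum_p\|v_p\|^2\le8m$.

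The next lemma turns a wrong set of edges into a wrong image. Let $Y_T$ be the set of images $x$ that are themselves minimizers in (1).

**Lemma 2.2 (Wrong sets give wrong images).**

(a) $Y_T$ is a linear subspace. If $\|v_A\|<1$ and $\partial A\not\subseteq T$, then $\chi_A\notin Y_T$.

(b) Suppose that $x_0\notin Y_T$ for all $T\not\supseteq J(x_0)$, and that $\|v_X\|<1$. For all but finitely many $\eta$, the image $x=x_0+\eta\chi_X$ has $J(x)=J(x_0)\cup\partial X$, and $x\notin Y_T$ for all $T\not\supseteq J(x)$.

We also use a standard embedding bound [10]. Let $\Psi$ be either a Gaussian matrix with $m$ rows and entries of variance $1/m$, or $\sqrt{D/m}$ times a uniformly random rank-$m$ orthogonal projection of $\mathbb R^D$. For $0<\zeta<1$ and a fixed $s$-dimensional subspace, there are absolute constants $C_*,c_*>0$ such that
$$\Pr\Big(\big|\|\Psi u\|^2-\|u\|^2\big|>\zeta\|u\|^2\text{ for some }u\text{ in the subspace}\Big)\le2(C_*/\zeta)^se^{-c_*\zeta^2m}.\tag{2}$$

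### B. Images with two scales

Call $M$ *tie-free* if $f_x(T)\ne f_x(T')$ whenever $x$ is an integer-valued image, $T\neq T'$, $J(x)\not\subseteq T$ and $|T\cup T'|\le m-2$.

**Lemma 2.3 (Generic matrices).** Let $N\ge3$ and $m<n$. Almost every $M$ is tie-free. So is $M=\begin{bmatrix}\mathbf 1^T\\ \Phi\Omega\end{bmatrix}$ for almost every $\Phi\in\mathbb R^{(m-1)\times2n}$.

**Lemma 2.4 (Two scales).** Let $M$ be tie-free, let $x_0$ be integer-valued with $L_0=J(x_0)$, and let $|L_0|<K\le m-3$. Let $T_0$ be the first set containing $L_0$ in the run on $x_0$ with budget $K$, if there is one.

For any image $x_1$ and all small $\eta>0$, every run on $x=x_0+\eta x_1$ with budget $K$ agrees with the run on $x_0$ up to and including $T_0$. If $T_0$ does not exist, the runs agree forever. All sets $T$ from $T_0$ on contain $L_0$ and satisfy $f_x(T)=\eta^2f_{x_1}(T)$.

The set $T_0$ does not depend on $x_1$. We may therefore choose $x_1$ after seeing where the spare edges $T_0\setminus L_0$ lie.

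## III. A lower bound for general measurement matrices

Put $\sigma=1/2000$ and $\epsilon=7\sigma/2$. A *window* is a block of pixels with five columns and four rows. We call a window $W$ *quiet* if $\sum_{p\in W}\|v_p\|^2\le\sigma$. In that case
$$\|v_\xi\|\le\sqrt\sigma\,\|\xi\|\quad\text{for every }\xi\text{ supported in }W.\tag{3}$$

Give $W$ the coordinates $\{1,\dots,5\}\times\{1,\dots,4\}$, and let $X_i=\{(i,1),(i,2)\}$ be its five dominoes. Let $S_W$ be the set of the 44 edges that meet $W$ and are not inside a domino. The dominoes $X_i$ and $X_{i+1}$ are joined by an edge $e_i$ in row 2 and an edge $\bar e_i$ in row 1. Let $\gamma_i$ be the 4-cycle on $X_i\cup X_{i+1}$.

For $1\le i\le4$, put $j=i+3$ if $i\le2$, and $j=i-2$ otherwise. For $i'\in\{i,i+1\}$, consider the path that goes up from $(j,2)$ to $(j,4)$, along row 4 to $(i',4)$, and down to $(i',2)$. Since $|i'-j|\in\{2,3\}$, it has six or seven edges.

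A *setting* is a triple $(i,i',C)$, where $C$ is a nonempty initial part of this path. There are $4(6+7)=52$ settings. For each one, put
$$D=C\cup\{e_i,\bar e_i\},$$
and let $X$ be whichever of $X_i,X_{i+1}$ is not $X_{i'}$. The diagram shows $i=i'=2$ with the full path, so that $X=X_3$.

```
4   o   o---o---o---o
        |           |          - and |   the path C
3   o   o   o   o   o
        |           |          =         the two edges between X2 and X3
2   o   o===o   o   o
    :   :   :   :   :          :         edges inside dominoes
1   o   o===o   o   o
    X1  X2  X3  X4  X5
```

The *regions* of a setting are the components of $W$ when only the edges in $D$ and those inside dominoes are kept. The path has no chords, and $X_j$ is adjacent to neither $X_i$ nor $X_{i+1}$. Hence no edge of $S_W\setminus D$ has both ends in the same region. Also, $\partial X$ contains $e_i$ and $\bar e_i$ and is disjoint from the path.

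The first lemma shows that the edges of $\gamma_i$ gain little.

**Lemma 3.1.** Let $W$ be quiet and fix a setting, allowing $C=\emptyset$. Suppose that $T\supseteq S_W\setminus D$ contains no edge of $\gamma_i$. Then every edge $e$ of $\gamma_i$ and every image $x$ satisfy
$$f_x(T+e)\ge(1-\epsilon)f_x(T).$$

*Proof.* Let $\gamma$ be the signed indicator of $\gamma_i$, with $\gamma(e)=1$, and let $r=R_Tv_x$. By Lemma 2.1(c), $\gamma$ is orthogonal to the atoms of $T$ and to $r$. In particular, $\|R_Ta_e\|\ge\langle a_e,\gamma\rangle/\|\gamma\|=1/2$.

The vector $4\delta_e-\gamma$ is orthogonal to $\gamma$. It therefore agrees on the cycle with $\Omega\xi$ for some $\xi$ supported on $X_i\cup X_{i+1}$, and we may take $\xi(i',2)=0$. The four values of $\xi$ are consecutive integers, so $\|\xi\|^2\le14$.

Every edge leaving $X_i\cup X_{i+1}$ lies in $T$, except possibly the last edge of the path, on which $\Omega\xi$ vanishes. Thus $\Omega\xi=4\delta_e-\gamma$ outside $T$. Lemma 2.1(b) and (3) give
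$$4|r(e)|=|\langle r,v_\xi\rangle|\le\sqrt{14\sigma}\,\|r\|.$$
By Lemma 2.1(a), the gain from $e$ is at most $4r(e)^2\le\epsilon\|r\|^2$. ∎

The next lemma is the main step. Whatever the matrix is, some setting has a path edge that gains more.

**Lemma 3.2.** Let $W$ be quiet. Let $S$ consist of $S_W$ and any edges that do not meet $W$, and suppose that its atoms are linearly independent. Then there are a setting and an edge $c\in C$ such that $B=S\setminus D$ satisfies
$$f_X(B+c)<(1-2\epsilon)f_X(B).\tag{4}$$

*Proof.* Let $\{b_e\}_{e\in S}$ be the basis of $\operatorname{span}\{a_e\}_{e\in S}$ that is dual to the atoms. If $J(\xi)\subseteq S$, then $v_\xi$ lies in this span and $\langle b_e,v_\xi\rangle=(\Omega\xi)(e)$.

Choose $i$ to maximize $\beta=\|b_{e_i}\|$. Taking $\xi=\chi_{X_{i+1}}-\chi_{X_i}$ and using (3) gives $2\le2\beta\sqrt\sigma$, so
$$1/\beta\le\sqrt\sigma.\tag{5}$$

Suppose that (4) never holds. Fix $i'\in\{i,i+1\}$, let $C$ be its full path, and put $H=\operatorname{span}\{b_c:c\in C\}$.

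Add the edges of $C$ to $S\setminus D$ one at a time, starting with the last. Each addition is an instance of (4) for an initial part of the path, so it retains at least a fraction $1-2\epsilon$ of the residual. Then add $\bar e_i$, and apply Lemma 3.1 with the empty path. We obtain
$$f_X(S-e_i)\ge(1-\epsilon)(1-2\epsilon)^7f_X(S\setminus D)\ge(1-15\epsilon)\,f_X\big(S\setminus(C+e_i)\big).\tag{6}$$

For $D'\subseteq S$, the number $f_X(S\setminus D')$ is the squared norm of the projection of $v_X$ onto $\operatorname{span}\{b_e:e\in D'\}$. Moreover, $v_X\perp H$ and $|\langle v_X,b_{e_i}\rangle|=1$. Hence (6) reads
$$\beta^{-2}\ge(1-15\epsilon)\operatorname{dist}(b_{e_i},H)^{-2}.$$
It follows that the projection of $b_{e_i}$ onto $H$ has norm at most $\sqrt{15\epsilon}\,\beta$.

Now close the path into a cycle using the row-2 edges between columns $i'$ and $j$. Let $\gamma$ be its signed indicator, and put $h=|i'-j|$, so that $\|\gamma\|^2=2h+4$. By Lemma 2.1(c), $\sum_e\gamma(e)b_e$ is the projection of $\gamma$ onto the span of the atoms of $S$, and so has norm at most $\sqrt{2h+4}$.

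Let $w_{i'}$ be the sum of $b_e$ over the $h$ row-2 edges of this cycle. We have just shown that $\operatorname{dist}(w_{i'},H)\le\sqrt{2h+4}$. The choice of $i$ gives $\|w_{i'}\|\le h\beta$. Splitting the inner product along $H$ and $H^\perp$ yields
$$|\langle b_{e_i},w_{i'}\rangle|\le h\sqrt{15\epsilon}\,\beta^2+\sqrt{2h+4}\,\beta.$$

The two choices of $i'$ give $h=2$ and $h=3$, and $b_{e_i}=\pm(w_i-w_{i+1})$. Adding the two bounds, dividing by $\beta^2$ and using (5), we get
$$1\le5\sqrt{15\epsilon}+(\sqrt8+\sqrt{10})\sqrt\sigma<0.95,$$
a contradiction. ∎

**Theorem 3.1 (Linear lower bound).** Let $1\le m\le10^{-6}n$, and give the algorithms the true number of jumps as their budget.

(a) For every $M\in\mathbb R^{m\times n}$, there is an image with at most 44 jumps that GALS does not recover.

(b) For Lebesgue-almost every $M\in\mathbb R^{m\times n}$, there is an image with at most 20000 jumps that GALSR does not recover.

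*Proof.* By Lemma 2.1(d), the average of $\sum_{p\in W}\|v_p\|^2$ over the $n$ windows is at most $160m/n<\sigma/3$. So at least $2n/3$ windows are quiet. Each window overlaps or touches at most 99 windows, and $n\ge10^6$. We can therefore choose 105 quiet windows, no two of which touch. We use one of them for (a), and all of them for (b).

A nonzero $h\in\ker M$ is never recovered, because the zero image is a minimizer of (1). If the atoms of $\bigcup_WS_W$ are dependent, there is such an $h$ with $J(h)\subseteq\bigcup_WS_W$, and we are done. Assume from now on that they are independent.

Given a setting in each window used, let $L_0=\bigcup_W(S_W\setminus D_W)$, and let $V_0$ be the span of the indicators of the regions. Each region $A$ satisfies $\|v_A\|^2\le20\sigma<1$. By Lemma 2.2(a), $Y_T\cap V_0$ is a proper subspace of $V_0$ whenever $T\not\supseteq L_0$. Choose an integer-valued $x_0\in V_0$ outside these finitely many subspaces. Since $x_0\in Y_{J(x_0)}$, we have $J(x_0)=L_0$.

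Our hard image is
$$x=x_0+\eta\chi_X,$$
where $X$ comes from one of the windows and $\eta>0$ is small and avoids the exceptions in Lemma 2.2(b). It has $J(x)=L_0\cup\{e_i,\bar e_i\}$. By that lemma, it suffices to show that the final set is not $J(x)$.

*GALS case.* Use a setting from Lemma 3.2 with $S=S_W$. If GALS does not recover $x_0$, we are done. Otherwise every run on $x_0$ ends at $L_0$.

There are finitely many comparisons between residuals, and the strict ones persist for small $\eta$. Hence the first $|L_0|$ steps of any run on $x$ form a run on $x_0$, and so they reach $L_0$. By (4) and Lemma 3.1, the next edge is neither $e_i$ nor $\bar e_i$. Only one step remains, so the run misses a jump.

*GALSR case.* If $m<4400$, then $\ker M$ contains a nonzero image supported on $m+1$ pixels. It has at most 17600 jumps, and we are done. So let $m\ge4400$, and assume by Lemma 2.3 that $M$ is tie-free.

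Call a window a *trap* if its setting satisfies (4) with $B=L_0$. Choose the 105 settings independently and uniformly. Conditionally on the other settings, Lemma 3.2 shows that each window is a trap with probability at least $1/52$. The expected number of traps exceeds 2, so we can fix settings with at least three traps.

The budget is $K=|L_0|+2\le105\cdot41+2\le m-3$, so Lemma 2.4 applies. If $T_0$ does not exist, any choice of $X$ works. Otherwise $T_0\setminus L_0$ has at most two edges. Choose a trap whose cycle $\gamma_i$ contains neither, and take $X$ from that window.

From $T_0$ on, the sets have the form $L_0\cup Z$ with $|Z|\le2$, and they are compared through $\phi(Z)=f_X(L_0\cup Z)$. We claim that no one-element set $Z$ in the run is an edge of $\gamma_i$.

The first such set is either contained in $T_0\setminus L_0$ or is the best addition to $L_0$. In the latter case it lies outside $\gamma_i$, by (4) and Lemma 3.1.

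Suppose next that a set $\{s\}$ outside $\gamma_i$ is followed by $\{s,e\}$ and then by $\{e\}$, with $e$ in $\gamma_i$. The deletion rule gives $\phi(\{s\})\ge\phi(\{e\})$. Two applications of Lemma 3.1, followed by (4), give
$$\phi(\{s,e\})\ge(1-\epsilon)\phi(\{s\})\ge(1-\epsilon)^2\phi(\emptyset)>\phi(\{c\}).$$
But the best addition to $\{s\}$ has value at most $\phi(\{c\})$. This contradiction proves the claim.

Every two-element $Z$ in the run either equals $T_0\setminus L_0$ or contains the preceding one-element set. Thus $Z$ never equals $\{e_i,\bar e_i\}$. ∎

**Remark 3.1.** The exceptional matrices in (b) can succeed only by relying on exact comparisons. Fix any $M$ with $m\le10^{-6}n$ and any $\tau>0$. Allow each step to choose any candidate whose residual is at most $1+\tau$ times the smallest. Then some run fails on an image with at most 20000 jumps.

To see this, we may assume that $\ker M$ contains no nonzero image with that few jumps. Then $f_{x_0}(T)>0$ whenever $T\not\supseteq L_0$ and $|T|\le K$. Fix an exact run on $x_0$, and define $T_0$ from it. For small $\eta$, its steps up to $T_0$ are allowed for $x$. From $T_0$ on, take exact steps. They retain $L_0$, and the proof above applies.

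The theorem rules out an analysis counterpart of the RIP guarantee in [1].

**Corollary 3.1.** For every $\delta\in(0,1)$ there is $\kappa>0$ with the following property. For all large $n$, some $M$ satisfies
$$(1-\delta)\|x\|^2\le\|Mx\|^2\le(1+\delta)\|x\|^2$$
for all images with at most $\kappa n$ jumps, and yet GALS and GALSR each fail on an image with at most 20000 jumps.

*Proof.* Take $M$ Gaussian with $m=\lfloor10^{-6}n\rfloor$, and put $s=\lfloor\kappa n\rfloor$. The images with at most $s$ jumps lie in $\binom{2n}{s}$ subspaces of dimension at most $s+1$. For small $\kappa$, (2) and a union bound give the stated inequalities with probability tending to one. The conclusions of Theorem 3.1 hold with probability one. ∎

## IV. Lower bounds for Fourier sampling and for larger budgets

### A. Preliminaries for the structured matrices

Draw each edge as the unit segment that separates its two pixels. The endpoints of these segments are pixel *corners*, and a set of edges may now contain *closed curves*. Define
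$$d_x(T)=\min\{\|v_{x-g}\|^2:\ J(g)\subseteq T\}.$$
The next lemma shows that, up to a factor close to one, only closed curves reduce the residual.

**Lemma 4.1.** Let $|T|\le K<N$.

(a) If $s\in T$ lies on no closed curve in $T$, then every image $g$ with $J(g)\subseteq T$ has $s\notin J(g)$. In particular, $d_x(T-s)=d_x(T)$.

(b) If $\|E\delta_e\|^2\le\mu$ for every edge $e$, then
$$f_x(T)\le d_x(T)\le\lambda f_x(T),\qquad\lambda=(1+4K^{5/2}\sqrt\mu)^2.$$

*Proof.* (a) Let $U$ be the set of corners joined to one endpoint of $s$ within $T-s$. Then $|U|\le K$, and $U$ omits the other endpoint. Sum the counterclockwise 4-cycles of pixels around the corners in $U$. The result is a circulation $\gamma$ that equals $\pm1$ on the segments with exactly one endpoint in $U$ and vanishes elsewhere. Hence
$$|\gamma(s)|=1,\qquad\gamma=0\text{ on }T-s,\qquad\|\gamma\|^2\le4K.\tag{7}$$
The identity $\langle\Omega g,\gamma\rangle=0$ now gives $(\Omega g)(s)=0$.

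(b) The first inequality holds because $v_g$ is a combination of the atoms of $J(g)$.

For the second, write $r=R_Tv_x=v_x-Gu$ with $u$ supported on $T$. Let $T_1$ be a spanning forest of the segments in $T$. Each segment of $T\setminus T_1$ closes a simple curve with $T_1$. This curve has length less than $N$, so it is the boundary of a set of pixels. Subtracting multiples of the gradients of these sets gives $u=u'+\Omega g$, with $u'$ supported on $T_1$ and $J(g)\subseteq T$. Thus
$$r=v_{x-g}-Gu'.$$

Applying (7) within $T_1$ gives $|u'(s)|\le2\sqrt K\|\Pi u'\|$ for each $s\in T_1$. Hence $\|u'\|^2\le4K^2\|\Pi u'\|^2$. We also have $\Pi r=-\Pi u'$, $r=\Pi r+Er$ and $\langle u',r\rangle=0$. Therefore
$$\|\Pi u'\|^2=\langle u',Er\rangle\le\|u'\|\sqrt{K\mu}\,\|r\|.$$
It follows that $\|u'\|\le4K^{5/2}\sqrt\mu\,\|r\|$, and so $\|v_{x-g}\|\le\sqrt\lambda\,\|r\|$. ∎

### B. Fourier sampling

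A *Fourier matrix* samples the two-dimensional DFT on a set of $m$ frequencies that is symmetric under negation and contains a nonzero frequency. We regard it as a real matrix with $m$ rows. Sampling along radial lines, as in [1], is an example.

The null space of such a matrix is translation invariant, so $E$ commutes with translations. Lemma 2.1(d) then gives
$$\|E\delta_e\|^2\le m/n,\qquad\|v_p\|^2\le8m/n.\tag{8}$$
The norm $\|v_p\|$ is the same for all pixels. It is positive because a nonzero frequency is sampled.

**Lemma 4.2.** For every Fourier matrix and all large $N$, there is a set $A$ of at most 25 pixels with the following properties.

- $\partial A$ is a simple closed curve of length at most 52.
- There are three sets of pixels $P$ for which $\partial P$ has exactly one edge outside $\partial A$. The three sets $\partial P\cap\partial A$ are disjoint.
- For each of these sets, $f_A(\partial P)\le(1-\theta)\|v_A\|^2$, where $\theta=450^{-2}$, and $v_A\neq0$.

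*Proof.* Rescale inner products so that $\|v_p\|=1$. Let $h=\langle v_p,v_q\rangle$ for vertically adjacent pixels $p,q$. We build $A$ from a bar and five independent fair choices.

If $|h|\ge1/3$, take the bar $\{0,\dots,8\}\times\{0\}$. For $i=0,2,4,6,8$, include $q_i=(i,1)$, and choose whether to include $q_i'=(i,2)$. This choice changes $\langle v_{q_i},v_A\rangle$ by $h$.

If $|h|<1/3$, take the bar $\{0\}\times\{0,\dots,14\}$. For $i=1,4,7,10,13$, include either $q_i=(1,i)$ or the two pixels $(1,i\pm1)$. This choice changes $\langle v_{q_i},v_A\rangle$ by $1-2h>1/3$.

In both cases, $|\langle v_{q_i},v_A\rangle|\ge1/6$ with probability at least $1/2$, conditionally on the other choices. So for some outcome this holds at three of the five sites.

At each of them take $P=\{q_i\}$, unless we are in the first case and $q_i'$ is present. Then take whichever of $\{q_i'\}$ and $\{q_i,q_i'\}$ satisfies $|\langle v_P,v_A\rangle|\ge|P|/18$. One of them does, since $v_{q_i}$ is the difference of their vectors.

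The statements about boundaries follow from the construction. Since $\|v_P\|\le|P|$ and $\|v_A\|\le25$, the cosine between $v_P$ and $v_A$ is at least $1/450$ in absolute value. Finally, $v_P$ lies in the span of the atoms of $\partial P$, which gives the bound on $f_A(\partial P)$. ∎

**Theorem 4.1 (Fourier lower bound).** There is an absolute constant $c_0>0$ with the following property. For every Fourier matrix with $m\le c_0n$, there is a binary image with $k\le52$ jumps such that no run of GALS or GALSR with budget $k$ reaches its jump set. Every output has an error of at least $0.49$ at some pixel. The same holds if GALSR is started from any set of size $k$ that misses at least two jumps.

*Proof.* Take $x=\chi_A$ from Lemma 4.2, and put $L=\partial A$ and $d_0=\|v_A\|^2$. By (8), we can choose $c_0$ so small that $N$ is large, $d_0\le10^{-4}$, and Lemma 4.1 with $K=52$ has $\lambda^2(1-\theta)<1$.

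We use two observations. First, a set that misses at most two edges of $L$ contains one of the three sets $\partial P\cap L$. The best addition to it therefore has residual at most $(1-\theta)d_0$. Second, $L-e$ contains no closed curve for $e\in L$, so Lemma 4.1 gives
$$f_x(L-e)\ge d_0/\lambda>(1-\theta)d_0.\tag{9}$$

Before reaching $L$, a run must visit a set of the form $L-e$. Consider the first such visit. By the two observations, it does not come from an addition. It therefore comes from deleting $s$ from a set $T=(L-e)+s$, and $s\neq e$ because $L$ has not yet been visited.

The set $T$ misses only one jump, so it is not a prescribed starting set. It arose as the best addition to a set that misses at most two jumps. Hence $f_x(T)\le(1-\theta)d_0$.

The segments of $L-e$ form a path whose two ends are joined only by $e$. Thus some $s'\in L-e$ lies on no closed curve in $T$. The deletion rule and Lemma 4.1 give
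$$f_x(L-e)\le f_x(T-s')\le d_x(T)\le\lambda(1-\theta)d_0<d_0/\lambda,$$
which contradicts (9).

The final set therefore misses a jump of height one. Across that edge, the output changes by at most $\sqrt{d_0}\le0.01$. So it has an error of at least $0.49$ at one of the two pixels. ∎

### C. Larger budgets

We now let the algorithms remove more edges than there are jumps. We use the measurements
$$M=\begin{bmatrix}\mathbf 1^T\\ \Phi\Omega\end{bmatrix},\tag{10}$$
where $\Phi\in\mathbb R^{(m-1)\times2n}$ has independent standard Gaussian entries. These measurements are favorable for recovery. With $m=O(k\log n)$, a synthesis decoder applied to $\Phi$ recovers $\Omega x$, and the first row then determines $x$ (compare [11]).

**Theorem 4.2 (Overestimated sparsity).** For every integer $t\ge4$, there are $c_t,C_t>0$ with the following property. Let $C_t\log n\le m\le c_tn$, and let $M$ be as in (10). With probability at least $1-1/n$, for every budget $K$ with $10t+3\le K\le11t-1$, there is an image with $10t+3$ jumps that neither GALS nor GALSR recovers with budget $K$.

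For $t\ge43$, this covers every budget up to $1.09$ times the number of jumps. For $m<C_t\log n$ the theorem makes no assertion.

*Proof.* We first replace the residual by a deterministic quantity, and then show that the spare edges can never leave a fixed set of corners.

Here $E$ is the projection onto a uniformly random $(m-1)$-dimensional subspace of the range of $\Omega$. Put $\rho=(m-1)/(n-1)$, and fix a small $\zeta=\zeta(t)$. By (2) and a union bound, for large $C_t$ the following hold with probability at least $1-1/n$:

- $\|E\delta_e\|^2\le2\rho$ for all $e$;
- $\big|\|v_w\|^2-\rho\|\Omega w\|^2\big|\le\zeta\rho\|\Omega w\|^2$ for all images $w$ with at most $(11t)^2$ nonzero pixels.

By Lemma 2.3, we may also assume that $M$ is tie-free.

Let $|T|\le K$, and call the components of the pixel graph without $T$ its regions. All rows and columns that contain no edge of $T$ lie in one region, the *outer* region. At most $K^2/4$ pixels lie outside it. For a pixel $p$, define
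$$F(T)=\min\{\|\Omega(\chi_p-g)\|^2:\ J(g)\subseteq T\}\le4.$$
In both $F$ and $d_{\chi_p}$ we may take $g=0$ on the outer region. The two bounds above and Lemma 4.1 then show that, for small $\zeta$ and $c_t$,
$$|f_{\chi_p}(T)/\rho-F(T)|\le\frac1{20K^2}\qquad\text{for all }p\text{ and all }|T|\le K.\tag{11}$$

Let $A$ be the comb made of the rectangle $\{0,\dots,3t-1\}\times\{1-t,\dots,0\}$ and the teeth $q_j=(3j+1,1)$, $0\le j<t$. Its boundary $L_0$ has $10t$ edges. Apply Lemma 2.4 to $x_0=\chi_A$.

If $T_0$ exists, it has at most $t-1$ segments outside $L_0$. Each of them touches pixel corners in at most one of the $t$ columns that contain a tooth. Choose $j$ so that column $3j+1$ is untouched. If $T_0$ does not exist, choose any $j$. Put
$$p=(3j+1,2),\qquad x=\chi_A+\eta\chi_p,$$
with $\eta>0$ small. For small $c_t$ we have $\|v_A\|,\|v_p\|<1$. By Lemma 2.2, we may assume that $x$ has $10t+3$ jumps, and it suffices to show that no set in the run contains $J(x)$. This is immediate if $T_0$ does not exist.

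Otherwise let $U$ be the set of endpoints of the segments in $T_0$. The two upper corners of $p$ are not in $U$. It is therefore enough to prove, by induction, that every later addition has both endpoints in $U$.

Let $T\supseteq L_0$ be the set before an addition, and suppose that all its endpoints lie in $U$. It has at most $t-2$ edges outside $L_0$. By the choice of $j$, it can cut column $3j+1$ only below the rectangle, below $q_j$ and above $q_j$. Hence $p$ belongs to the outer region, and the part of this column inside the rectangle lies in a single region $O\subseteq A$.

Some row of the rectangle is not cut by $T\setminus L_0$. Also, for some $j'\ne j$, none of the columns $3j',3j'+1,3j'+2$ is cut by $T\setminus L_0$. It follows that $q_{j'}$ and the pixel below it belong to $O$, while the other three neighbors of $q_{j'}$ belong to the outer region.

Let $w=\chi_p-g$ attain $F(T)$, with $g=0$ on the outer region. On every other region $w$ is constant. By optimality, this constant is the average of $w$ over the far ends of the edges leaving the region. The minimum principle gives $w\ge0$.

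If $q_j\in O$, then $O$ is adjacent to $p$, and $w(O)\ge1/K$. Otherwise $\{q_j\}$ is a region, $w(q_j)\ge1/4$, and $w(O)\ge1/(4K)$. In both cases,
$$\langle\Omega w,\Omega\chi_{q_{j'}}\rangle=3w(O)\ge\frac3{4K}.$$
Adding the edge below $q_{j'}$ frees the value of $g$ at $q_{j'}$. Since $\|\Omega\chi_{q_{j'}}\|^2=4$, this reduces $F$ by at least $9/(64K^2)$.

In contrast, a segment with an endpoint outside $U$ closes no curve, so it leaves $F$ unchanged by Lemma 4.1(a). Since $9/64>2/20$, (11) shows that such a segment is never the best addition. This completes the induction. ∎

## V. Conclusion

In the synthesis model, the least residual rule with replacement needs only $O(k\log(n/k))$ measurements [1]. We have shown that this does not carry over to the analysis model with the two-dimensional difference operator. Given the true cosparsity, GALS needs order $n$ measurements for every matrix, and GALSR needs order $n$ for almost every matrix and for every Fourier pattern. This already holds for images with a bounded number of jumps.

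Three questions remain. We do not know whether GALSR in exact arithmetic fails for every matrix, rather than almost every one. We do not know whether a budget of a large constant times the number of jumps permits $m=o(n)$. Finally, the true critical sampling rates are likely to be much larger than the constants proved here.

## Appendix: Proofs

### A. Proof of Lemma 2.1

Let $u$ range over the vectors supported on $T$. Then
$$f_x(T)=\min_u\min_{h\in\ker M}\|\Omega x-u+\Omega h\|^2=\min_u\|G(\Omega x-u)\|^2=\|r\|^2.$$
Since $Gr=r$, we have $r(e)=\langle r,a_e\rangle$ and $\langle r,\Omega\xi\rangle=\langle r,v_\xi\rangle$. This gives (b), and one Gram–Schmidt step completes (a).

A circulation satisfies $G\gamma=\gamma$ and is orthogonal to the range of $\Omega$, which gives (c).

Finally, $E$ projects onto the orthogonal complement of $\Omega\ker M$ within the range of $\Omega$. That complement has dimension at most $(n-1)-(n-m-1)=m$. Since $\|\Omega\|^2\le8$, we get $\sum_p\|v_p\|^2=\|E\Omega\|_F^2\le8m$. ∎

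### B. Proof of Lemma 2.2

(a) We have $x\in Y_T$ exactly when $\Omega_{T^c}x\perp\Omega_{T^c}\ker M$, which is a linear condition. If $\partial A\not\subseteq T$, then
$$\|\Omega_{T^c}\chi_A\|^2\ge1>\|v_A\|^2\ge f_A(T),$$
so $\chi_A$ is not a minimizer.

(b) If two points of the line $x_0+\eta\chi_X$ lie in $Y_T$, then so do $x_0$ and $\chi_X$. This forces $T\supseteq J(x_0)\cup\partial X$. Each other set $T$ therefore excludes at most one value of $\eta$. For the remaining values, the fact that $x\in Y_{J(x)}$ gives $J(x)=J(x_0)\cup\partial X$. ∎

### C. Proof of Lemma 2.3

There are countably many triples $(x,T,T')$, so fix one. Consider the matrices of rank $m$ whose null spaces meet $\ker\Omega_{T^c}$ and $\ker\Omega_{T'^c}$ only at zero. They form the complement of an algebraic set, and on it both residuals are rational functions of $M$. It is enough to find one such matrix for which the residuals differ.

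Put $q(h)=\|\Omega_{T^c}h\|^2$ and $\psi(h)=\langle\Omega_{T^c}x,\Omega_{T^c}h\rangle$, and define $q',\psi'$ in the same way from $T'$. Suppose that
$$q(x)-\frac{\psi(h)^2}{q(h)}=q'(x)-\frac{\psi'(h)^2}{q'(h)}\tag{12}$$
holds identically in $h$. Then $q$ divides $\psi^2q'$.

The form $q$ is positive semidefinite of rank at least two, so it is irreducible over $\mathbb R$. Also $\psi\ne0$, because $\psi(x)>0$. Hence $q'$ is a nonzero multiple of $q$. The mixed monomials of $q$ are exactly the edges outside $T$, so $T=T'$, a contradiction. We can therefore choose $h$ with zero mean and $q(h),q'(h)>0$ for which (12) fails.

Consider the zero-mean images $g$ such that $\Omega g$ vanishes on $T\cup T'$ and is orthogonal to $\Omega x$ and $\Omega h$. They form a space of dimension at least $n-3-|T\cup T'|\ge n-m-1$. Choose a subspace $\mathcal K$ of dimension $n-m-1$ in it. For $g\in\mathcal K$ and $\alpha\in\mathbb R$,
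$$q(\alpha h+g)=\alpha^2q(h)+\|\Omega g\|^2,\qquad q(x+\alpha h+g)=q(x+\alpha h)+\|\Omega g\|^2,$$
and the same identities hold for $q'$. Thus a matrix with null space $\mathcal K\oplus\mathbb Rh$ satisfies the conditions above, and its two residuals are the two sides of (12).

This null space consists of zero-mean images, so the matrix can be taken in the form (10). The same argument, applied to rational functions of $\Phi$, proves the second statement. ∎

### D. Proof of Lemma 2.4

Any two candidates in one step have a union of size at most $K+1\le m-2$. A candidate that contains $L_0$ has $f_{x_0}=0$. Since $M$ is tie-free, a candidate that does not contain $L_0$ has a value of $f_{x_0}$ different from that of every other candidate. There are finitely many such strict inequalities, so all of them persist for small $\eta$.

As long as the current set does not contain $L_0$, at most one candidate does. The best candidate is then unique, and it is the same for $x_0$ and for $x$.

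Once the current set contains $L_0$, every addition retains it. Deletions are made from sets of size $K>|L_0|$, so some deletion retains $L_0$, and it is strictly better than any that does not. Finally, $R_Tv_{x_0}=0$ for $T\supseteq L_0$, which gives $f_x(T)=\eta^2f_{x_1}(T)$. ∎
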